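# A polylogarithmic iteration bound for randomly rotated CQP problems with a central starting point

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a primal-dual interior-point algorithm for convex quadratic programming in which a kernel function sets the weights of the central trajectory. We assume a known central starting point, scaled to $x=z=\mathbf 1$. Let $A$ be any constraint matrix of full row rank and $Q$ any positive semidefinite Hessian. Replace them by $AU$ and $U^TQU$, where $U$ is a uniformly random orthogonal matrix, and keep the starting point. The algorithm then reaches duality gap $\varepsilon$ after $\mathcal O\left(\log^{16}\frac n\varepsilon\right)$ Newton iterations, with high probability and in expectation. The constant is absolute, and nothing is assumed about the number of constraints or the rank or conditioning of $Q$. Run alongside a short-step method, the algorithm keeps the worst-case bound $\mathcal O\left(\sqrt n\log\frac n\varepsilon\right)$, which we do not improve.

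**Subject Classification (2010):** *90C20, 90C51, 60B20.*

**Keywords:** *Convex quadratic programming, Interior-point methods, Weighted central trajectory, Probabilistic analysis.*

## 1. Introduction

Consider the convex quadratic programming (CQP) problem and its dual,

$$(P)\ \begin{cases}\min\ c^Tx+\frac12x^TQx\\ Ax=b,\ x\ge0,\end{cases}\qquad (D)\ \begin{cases}\max\ b^Ty-\frac12x^TQx\\ A^Ty+z-Qx=c,\ z\ge0,\end{cases}$$

where $A\in\mathbb R^{m\times n}$, $n\ge2$, and $Q$ is symmetric positive semidefinite. With $\mathbf 1$ the vector of ones, we assume:

$(H_1)$: $\operatorname{rank}A=m<n$.

$(H_2)$: $b=A\mathbf 1$ and $c=\mathbf 1-Q\mathbf 1$.

A feasible triple has duality gap $x^Tz$. It is central if the products $x_iz_i$ are positive and equal. Thus $(H_2)$ says that $(\mathbf 1,0,\mathbf 1)$ is central. Any problem with a known central point takes this form after scaling the variables and the objective and shifting $y$.

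Touil, Chikouche and Benterki [15, Theorem 3.1] analyse an interior-point method (IPM) for CQP built on a trigonometric kernel function. With their best parameters, they report $\mathcal O(\sqrt n\log n\log\frac n\varepsilon)$ iterations for large updates and $\mathcal O(\sqrt n\log\frac n\varepsilon)$ for small updates. These orders go back to [10] and [9], and the second is the best known order in $n$ for general CQP. Up to logarithms, $\sqrt n$ can be replaced by the square root of the rank in linear programming (LP) [6], and by $n^{1/3}$ for nonnegativity constraints with an M-matrix Hessian [16].

Polynomial factors also remain in the classical probabilistic bounds. For Todd's random LP models [14], finite termination bounds of order $\sqrt n\log n$ and $n\log n$ are given in [17] and [1]. Mizuno, Todd and Ye [8] anticipated logarithmic dependence on $n$, but their argument treats each iteration as freshly random and is heuristic; see [4, Section 1.6].

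We consider the **random rotation** of a problem. Its matrices are $AU$ and $U^TQU$, with $U$ Haar distributed on the orthogonal group, and its vectors $b,c$ are again given by $(H_2)$. Theorem 3.1 shows that, for every $(A,Q)$, the random rotation is solved to gap $\varepsilon$ in $\mathcal O(\log^{16}\frac n\varepsilon)$ iterations with high probability. Each iteration solves a Newton system with the usual coefficient matrix, as in [15]. We know of no published polylogarithmic bound for this model.

Several ingredients come from earlier work:

- Weights that depend on the iterate, with an exponent just below its critical value, are modelled on Lee and Sidford [6].
- The Newton step in logarithmic variables is that of Permenter [11]. Newton methods confined to a box appear in [3].
- We use the Kac–Rice method [2] and the determinant expansion behind finite free convolution [7].
- Descriptions of random optimization problems by scalar equations with Gaussian noise are familiar from [12, 13]. We prove the version needed here, which also covers the derivative of the trajectory.

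Operations on vectors are componentwise, $X=\operatorname{diag}(x)$ and $Z=\operatorname{diag}(z)$. The norm $\|\cdot\|$ is Euclidean, and $\|h\|_w^2=\sum_iw_ih_i^2$. The letter $C$ denotes positive absolute constants that may change from line to line.

## 2. Search directions from kernel weights

Let $0<\varepsilon\le1$, and put

$$L=12+\left\lceil3\log\frac n\varepsilon\right\rceil,\qquad \gamma=1-\frac1L,\qquad \varphi(t)=(\cosh t)^{-2\gamma}.$$

We use $\varphi$ as a kernel in the sense of density estimation, not as a barrier term. For $u\in\mathbb R^n$ and integers $-L\le t\le L$, define

$$p_{ti}=\frac{\varphi(u_i-t)}{\sum_j\varphi(u_j-t)},\qquad w_i(u)=\frac1{2L+1}\sum_{t=-L}^Lp_{ti}.\tag{2.1}$$

The weights sum to one. For $\mu>0$, set

$$x=\sqrt{\mu w(u)}\,e^{u},\qquad z=\sqrt{\mu w(u)}\,e^{-u},\qquad \xi=x-\mathbf 1,\qquad \zeta=z-\mathbf 1.\tag{2.2}$$

Then $x^Tz=\mu$. Our trajectory consists of points $u(\mu)$ at which $(x,z)$ is feasible for some $y$. It starts at $u(n)=0$.

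At any $u$, the search direction $\Delta$ is given by

$$A(x+x\Delta)=b,\qquad A^Ty+(z-z\Delta)-Q(x+x\Delta)=c.\tag{2.3}$$

In the unknowns $\Delta x=x\Delta$ and $\Delta z=-z\Delta$, this is the usual Newton system with third equation $z\Delta x+x\Delta z=0$. By $(H_1)$, it has a unique solution.

> **Kernel-weighted algorithm for CQP**
>
> **Input:** a problem satisfying $(H_1)$ and $(H_2)$, and an accuracy $\varepsilon$.
>
> **For** $M=1,2,4,\dots$:
>
> 1. Set $u:=0$ and $\mu:=n$.
> 2. Repeat $M$ times:
>    - Set $\mu:=(\varepsilon/n)^{1/M}\mu$ and $\mathcal C:=\{v:\|v-u\|_\infty\le1/(100L)\}$.
>    - Repeat $4L^2$ times: compute (2.2), solve (2.3), and replace $u$ by the componentwise projection of $u+\Delta$ onto $\mathcal C$.
> 3. If the last system solved had $\|\Delta\|_\infty<1$, return its triple $(x+x\Delta,\ y,\ z-z\Delta)$.

An iteration means one solution of (2.3). The returned triple is strictly feasible, with gap $\varepsilon(1-\|\Delta\|_w^2)\le\varepsilon$.

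### 2.1 *Properties of the weights and the trajectory*

Let $J$ be the Jacobian of $u\mapsto\frac12\log w(u)$, and let $\nu_i=\sum_je^{-2|u_j-u_i|}$.

**Lemma 2.1:** *For all $u,h\in\mathbb R^n$:*

(i) $\|Jh\|_w\le\gamma\|h\|_w$ *and* $\|Jh\|_\infty\le2\|h\|_\infty$.

(ii) $J=D+E$, *where $D$ is diagonal,* $|D_{ii}|\le\gamma$, $\operatorname{rank}E\le2L+1$ *and* $\|Eh\|_\infty\le\sqrt{2L+1}\,\|h\|_w$.

(iii) *If $u_i\ge u_j$, then $\log(x_i/x_j)$ and $\log(z_j/z_i)$ lie between $(u_i-u_j)/L$ and $2(u_i-u_j)$.*

(iv) *If $\|u\|_\infty\le L$, then* $w_i\ge e^{-8}/(L\nu_i)\ge e^{-8}/(Ln)$.

**Proof:** Put $\ell_{ti}=(\log\varphi)'(u_i-t)$, so that $|\ell_{ti}|\le2\gamma$. Differentiation gives

$$2(Jh)_i=\sum_t\frac{p_{ti}}{(2L+1)w_i}\Big(\ell_{ti}h_i-\sum_jp_{tj}\ell_{tj}h_j\Big).$$

This is a convex combination over $t$, which gives the second bound in (i). For the first, apply Jensen's inequality and sum over $i$ with weights $w_i$. For each $t$ this produces a variance under $(p_{ti})_i$, which is at most $4\gamma^2\sum_ip_{ti}h_i^2$.

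The two terms in the bracket define $D$ and $E$, and (ii) follows from $p_{tj}\le(2L+1)w_j$. Item (iii) follows from $|\log(w_i/w_j)|\le2\gamma|u_i-u_j|$.

For (iv), choose $t$ with $|t-u_i|\le\frac12$. Then $\varphi(u_i-t)\ge\frac34$ and

$$\varphi(u_j-t)\le4e^{-2\gamma|u_j-t|}\le4e^5e^{-2|u_j-u_i|}.$$

Keep only this $t$ in (2.1). ∎

Call a positive vector $F$ *slowly varying* if $F_j\ge F_ie^{-2|u_j-u_i|}$ for all $i,j$. For such $F$ and $\|u\|_\infty\le L$, item (iv) gives

$$F_i\le CL\,w_i\sum_jF_j.\tag{2.4}$$

For symmetric $H$ with $0\preceq H\preceq I$, put $\Psi_H(a_1,a_2)=(I-H)a_1-Ha_2$. If this vanishes, then $a_1=H(a_1+a_2)$ and $a_2=(I-H)(a_1+a_2)$. Hence

$$\Psi_H(a_1,a_2)=0\ \Longrightarrow\ a_1^Ta_2\ge0.\tag{2.5}$$

Let the columns of $B$ be an orthonormal basis of $\ker A$. The feasibility equations say that $A\xi=0$ and $B^T(\zeta-Q\xi)=0$. Equivalently,

$$\Psi_H(\xi,\zeta)=0,\qquad H=B(I+B^TQB)^{-1}B^T.\tag{2.6}$$

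Rotating the problem replaces this $H$ by $U^THU$.

The Jacobian of $u\mapsto\Psi_H(\xi,\zeta)$ is

$$G(H)=(I-H)X(I+J)+HZ(I-J).$$

Let $G_0(H)$ be the same matrix with $D$ in place of $J$.

**Lemma 2.2:** *Let $\varepsilon\le\mu\le n$ and $0\preceq H\preceq I$. On the cube $\|u\|_\infty\le L$:*

(i) *$G(H)$, $G_0(H)$ and their inverses have norm at most $e^{CL}$.*

(ii) *For each $\alpha\in[0,1]$, the map $u\mapsto(1-\alpha)\xi-\alpha\zeta$ is injective.*

**Proof:** The entries of $x,z,w$ and their reciprocals are at most $e^{CL}$, which bounds $G$ and $G_0$. Suppose $G(H)h=r$. Applying (2.5) to $X(I+J)h-r$ and $r-Z(I-J)h$ gives

$$\frac\mu L\|h\|_w^2\le\mu\big(\|h\|_w^2-\|Jh\|_w^2\big)\le e^{CL}\|h\|\,\|r\|.$$

This bounds $G(H)^{-1}$, and the same argument applies to $G_0$.

The matrix $G(\alpha I)$ is a positive diagonal matrix times $I+TJ$, where $T$ is diagonal with $|T_{ii}|\le1$. By Lemma 2.1(i), every principal submatrix of $TJ$ has spectral radius below one. So all principal minors of $G(\alpha I)$ are positive. The Gale–Nikaidô theorem [5] states that a differentiable map on a rectangle is injective if its Jacobian has this property everywhere. ∎

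A dot denotes differentiation with respect to $\log\sqrt\mu$.

**Lemma 2.3:** *The trajectory exists and is smooth on $[\varepsilon,n]$. Along it,*

$$\mathbf 1^T(x+z)\le n+\mu,\qquad \|u\|_\infty\le L-1,\qquad \|\dot u\|_w\le L.$$

*In particular,* $V:=\max\{1,\sup_\mu\|\dot u\|_\infty\}\le e^4L^{3/2}\sqrt n$.

**Proof:** The first inequality is $\xi^T\zeta\ge0$. As long as $\|u\|_\infty\le L$, it gives

$$e^{2|u_i|}\le\frac{4n^2}{\varepsilon w_i}\le\frac{4e^8Ln^3}{\varepsilon}\le e^{2L-2}.$$

Lemma 2.2 and the implicit function theorem therefore continue the solution from $\mu=n$ to $\mu=\varepsilon$.

We have $\dot x=x(\mathbf 1+J\dot u+\dot u)$ and $\dot z=z(\mathbf 1+J\dot u-\dot u)$. By (2.5), $\dot x^T\dot z\ge0$. Hence $\|\dot u\|_w\le\|\mathbf 1+J\dot u\|_w\le1+\gamma\|\dot u\|_w$. The bound on $V$ follows from Lemma 2.1(iv). ∎

**Lemma 2.4:** *The algorithm stops after at most $CVL^4$ iterations.*

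**Proof:** Put $r=1/(100L)$ and suppose that $u$ and $u^*=u(\mu)$ both lie in $\mathcal C$. Write

$$h=u^*-u,\qquad a=\|h\|_\infty\le2r,\qquad w^*=w(u^*),\qquad \ell=\tfrac12\log(w^*/w).$$

Integrating Lemma 2.1(i) along the segment gives $\|\ell\|_\infty\le2a$ and $\|\ell\|_w\le\gamma e^{4a}\|h\|_w$.

The pairs $(xe^{\ell+h},ze^{\ell-h})$ and $(x+x\Delta,z-z\Delta)$ both satisfy the feasibility equations. Applying (2.5) to their difference yields

$$\|e^\ell\sinh h-\Delta\|_w\le\|e^\ell\cosh h-\mathbf 1\|_w.$$

Componentwise, $|e^\ell\sinh h-h|\le4a|h|$ and $|e^\ell\cosh h-\mathbf 1|\le e^{2a}|\ell|+a|h|$. Changing the weights from $w$ to $w^*$, we obtain

$$\|h-\Delta\|_{w^*}\le e^{4a}(\gamma e^{6a}+5a)\|h\|_{w^*}\le\Big(1-\frac1{2L}\Big)\|h\|_{w^*}.$$

Projection onto $\mathcal C$ increases no component of the error. Since $w_i^*\ge e^{-2L}$, the inner loop ends with $\|u-u^*\|_\infty\le r/2$ and $\|\Delta\|_\infty<1$.

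If $M\ge34VL^2$, consecutive targets $u(\mu)$ differ by at most $VL/(6M)\le r/2$ in the maximum norm. By induction, each target lies in its cube, and the run succeeds. Summing $4L^2M$ over the runs gives the bound. ∎

## 3. Analysis of the iteration bound

It remains to prove that $V\le CL^{12}$ for almost all rotations, in the sense of high probability. Lemma 2.3 already gives this if $n\le L^{21}$ or if $L$ is bounded. So, until the end of the proof of Corollary 3.1, we assume that $n\ge L^{21}$ and that $L$ exceeds a large absolute constant.

Fix $\mu\in[\varepsilon,n]$ and $\eta\in[e^{-CL},1]$. Let $H=U^TH_0U$, where $0\prec H_0\prec I$ is fixed and $U$ is Haar distributed. On

$$\Omega=\{(u,u'):\|u\|_\infty\le L,\ \|u'\|_\infty\le e^L\},$$

put $x'=x+X(I+J)u'$ and $z'=z-Z(I-J)u'$. We study the system

$$\Psi_H(\xi,\zeta)=\eta\theta,\qquad \Psi_H(x',z')=\eta\theta',\tag{3.1}$$

where $\theta,\theta'$ are standard Gaussian vectors, independent of each other and of $U$. It is a perturbation of the system satisfied by $(u,\dot u)$. We write $\phi_s$ for the density of $N(0,s^2I_n)$.

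Let $P_i=x_i(1+D_{ii})$ and $R_i=z_i(1-D_{ii})$, and expand

$$\det(I-H_0+tH_0)=\sum_j\alpha_jt^j,\qquad \prod_i(P_i+tR_i)=\sum_j\beta_jt^j.$$

Let $k=k(u)$ be the least maximizer of $\alpha_j\beta_j/\binom nj$, and put

$$\kappa=\frac{k+1}{n+2},\qquad \Pi(\lambda)=\frac{\beta_k\lambda^k}{\prod_i(P_i+\lambda R_i)}\le1\quad(\lambda>0).$$

For nonzero vectors $a_1,a_2$, there is exactly one $\lambda>0$ for which

$$d=a_1-\lambda a_2\quad\text{and}\quad v=\kappa a_1+(1-\kappa)\lambda a_2\tag{3.2}$$

are orthogonal. Indeed, $d^Tv$ is quadratic in $\lambda$, with positive constant term and negative leading term. We call this $\lambda$ the *balance* of $(a_1,a_2)$. Since $a_1=v+(1-\kappa)d$ and $\lambda a_2=v-\kappa d$, the ratio $\lambda\|a_2\|/\|a_1\|$ lies between $1/(n+1)$ and $n+1$.

For a subspace $S$, call a function $\chi(H)\ge0$ *$S$-invariant* if it is unchanged when $H$ is conjugated by an orthogonal matrix that fixes $S$ pointwise.

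**Lemma 3.1:** *If $\|u\|_\infty\le L$, $\dim S\le4$ and $\chi$ is $S$-invariant, then*

$$\mathbb E\big[\chi\,(\det G(H))^2\big]\le e^{CL^2}\,\mathbb E[\chi]\,\Big(\alpha_k\beta_k\Big/\binom nk\Big)^2.$$

**Proof:** By Lemma 2.2(i), if two of the matrices considered there differ by rank $j$, their determinants agree in absolute value up to a factor $e^{CLj}$.

Take an independent Haar matrix $U_1$. Write $U_1=U_2U_3$, where $U_2$ is a product of at most four reflections and $U_3$ fixes $S$ pointwise. The matrices $G(U_3^THU_3)$ and $G_0(U_1^THU_1)$ differ by rank at most $2L+9$. Moreover, $U_1^THU_1$ is an independent copy of $H$. Therefore

$$\mathbb E\big[\chi(\det G(H))^2\big]=\mathbb E\big[\chi(\det G(U_3^THU_3))^2\big]\le e^{CL^2}\,\mathbb E[\chi]\ \mathbb E(\det G_0(H))^2.$$

To bound the last factor, take $H_0=\operatorname{diag}(h_i)$. Expansion in principal minors and the Cauchy–Binet formula give

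$$\det G_0(H)=\sum_{|K|=|K'|}(\det U_{KK'})^2\prod_{K}h_i\prod_{K^c}(1-h_i)\prod_{K'}R_i\prod_{K'^c}P_i.$$

A minor $Y$ of $U$ of order $j$ has $\mathbb EY^2=1/\binom nj$. By the QR factorization of an $n\times j$ Gaussian matrix, $Y$ times an independent factor is distributed as a $j\times j$ Gaussian determinant. The square of that determinant is a product of independent chi-squared variables with $1,\dots,j$ degrees of freedom. Hence

$$\frac{\mathbb EY^4}{(\mathbb EY^2)^2}\le\prod_{i=1}^j\frac{i+2}i\le(n+1)^2.$$

By Minkowski's inequality, the root mean square of $\det G_0(H)$ is at most $(n+1)\sum_j\alpha_j\beta_j/\binom nj$. The choice of $k$ completes the proof. ∎

**Lemma 3.2:** *Let $\dim S\le2$, let $\chi$ be $S$-invariant, and let a hat denote projection onto $S^\perp$. Suppose that $\|a_1\|,\|a_2\|\le e^{CL}$ and that $\|(1-\alpha)\hat a_1-\alpha\hat a_2\|\ge e^{-CL}$ for all $\alpha\in[0,1]$. Let $\lambda$ be the balance of $(\hat a_1,\hat a_2)$, define $d,v$ by (3.2), and put $s=\|\hat d\|/\sqrt n$. Then*

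$$\mathbb E\big[\chi\,\phi_\eta(\Psi_H(a_1,a_2))\big]\le e^{CL}\,\mathbb E[\chi]\,\binom nk\frac{\lambda^k}{\alpha_k}\,\phi_s(\hat d).$$

**Proof:** Both $\lambda$ and $s$ lie in $[e^{-CL},e^{CL}]$. The left side equals $f(d)$, where

$$f(r)=\mathbb E\Big[\chi\,\phi_\eta\Big(\Psi_H\big(v+(1-\kappa)r,\ (v-\kappa r)/\lambda\big)\Big)\Big],\qquad r\in\mathbb R^n.$$

A linear change of variables gives

$$\int f=\frac{\mathbb E\chi}{\det\big((1-\kappa)(I-H_0)+\kappa H_0/\lambda\big)}\le\frac{\lambda^k\,\mathbb E\chi}{\alpha_k\kappa^k(1-\kappa)^{n-k}}\le(n+1)\binom nk\frac{\lambda^k}{\alpha_k}\mathbb E\chi.$$

The last step holds because $k$ is a mode of the binomial law with parameters $n,\kappa$.

The function $f$ is invariant under orthogonal maps fixing $S+\mathbb Rv$ pointwise. Since $\hat d\perp\hat v$, the orbit of $d$ under these maps is a sphere of radius $s\sqrt n$ and codimension at most four. Within distance one of this sphere, $\log f$ is $e^{CL}$-Lipschitz. So $f\ge f(d)/2$ on a tube of width $e^{-CL}$ around it.

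By Stirling's formula, the tube has volume at least $e^{-CL}(2\pi es^2)^{n/2}=e^{-CL}/\phi_s(\hat d)$. Comparing with $\int f$ proves the lemma. ∎

From now on, $S=\operatorname{span}(\xi,\zeta)$. Let $\lambda$ be the balance of $(\xi,\zeta)$ and $\lambda'$ the balance of $(\hat x',\hat z')$. Write

$$\xi-\lambda\zeta=sg,\qquad \hat x'-\lambda'\hat z'=s'g',\qquad \|g\|=\|g'\|=\sqrt n,\quad s,s'>0.\tag{3.3}$$

Put $\Lambda=C_*L^2$, with $C_*$ a large absolute constant. Call $(u,u')\in\Omega$ *regular* if these quantities are defined and the following conditions hold.

$(R_1)$: $\Pi(\lambda),\Pi(\lambda')\ge e^{-\Lambda}$ and $\|g\|_\infty,\|g'\|_\infty\le\sqrt\Lambda$.

$(R_2)$: For $L^4\le j\le n$, the $j$ smallest entries of $g$ have empirical variance at least $10^{-4}/\Lambda$, and so do the $j$ largest.

$(R_3)$: For any $i$, let $\tau$ be the vector $(e^{-2|u_j-u_i|})_j$, or the indicator of $\{j:u_j\le u_i\}$ or of $\{j:u_j\ge u_i\}$. If $\mathbf 1^T\tau\ge L^4$, then

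$$\|r+tg'\|_\tau^2\ge\tfrac14\big(\|r\|_\tau^2+t^2\mathbf 1^T\tau\big)\quad\text{for all }r\in\operatorname{span}(\mathbf 1,g),\ t\in\mathbb R.$$

**Lemma 3.3:** *With probability at least $1-e^{-2L^2}$, every solution of (3.1) in $\Omega$ is regular.*

**Proof:** The Jacobian of (3.1) is block triangular, with both diagonal blocks equal to $G(H)$. By the area formula, the expected number of solutions in a Borel subset of $\Omega$ is the integral over that subset of

$$\mathcal D(u,u')=\mathbb E\big[\phi_\eta(\Psi_H(\xi,\zeta))\,\phi_\eta(\Psi_H(x',z'))\,(\det G(H))^2\big]\le e^{CnL}.$$

*Step 1: degenerate points.* Consider the points where, for some $\alpha\in[0,1]$, either $(1-\alpha)\xi-\alpha\zeta$ or $(1-\alpha)\hat x'-\alpha\hat z'$ has norm below $\varrho$. Round $\alpha$, and in the second case also the component of $(1-\alpha)x'-\alpha z'$ in $S$. A net of size $(e^{CL}/\varrho)^3$ makes the rounding error at most $\varrho$.

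For each net point, change variables using Lemma 2.2: in $u$ in the first case, and in $u'$ with $u$ fixed in the second. This shows that the degenerate points have volume at most $e^{CnL}\varrho^{n-3}$. For $\varrho=e^{-CL}$ with $C$ large, they contribute at most $e^{-nL}$ to $\int\mathcal D$. We discard them.

*Step 2: comparison with Gaussian vectors.* Apply Lemma 3.1 with the span of $\xi,\zeta,x',z'$. Next apply Lemma 3.2 to $(x',z')$ with $\chi=\phi_\eta(\Psi_H(\xi,\zeta))$. Then apply it to $(\xi,\zeta)$ with $\chi=1$ and the zero subspace. The factors $\alpha_k$ and $\binom nk$ cancel, leaving

$$\mathcal D\le e^{CL^2}\,\beta_k\lambda^k\phi_s(sg)\ \beta_k\lambda'^k\phi_{s'}(s'g').$$

Let $G_\lambda=X(I+J)+\lambda Z(I-J)$. This is the Jacobian of $u\mapsto\xi-\lambda\zeta$, and also of $u'\mapsto x'-\lambda z'$. The rank comparison in Lemma 3.1 gives $\beta_k\lambda^k\le e^{CL^2}\Pi(\lambda)\det G_\lambda$. Hence

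$$\mathcal D\le e^{CL^2}\,\Pi(\lambda)\Pi(\lambda')\,\big[\phi_s(sg)\det G_\lambda\big]\big[\phi_{s'}(s'g')\det G_{\lambda'}\big].\tag{3.4}$$

Here $s'g'=x'-\lambda'z'-a$ for some $a\in S$ with $\|a\|\le e^{CL}$.

Round $(\lambda,s)$ to a net of size $e^{CL}$. For fixed $u$, do the same with $(\lambda',s',a)$. The nets can be chosen so that $g$ and $g'$ move by at most $1/n$, and each bracket in (3.4) changes by at most a factor two.

For fixed net values, the maps $u\mapsto(\xi-\lambda\zeta)/s$ and $u'\mapsto(x'-\lambda'z'-a)/s'$ are injective. Changing variables by them turns each bracket into the standard Gaussian density. Integrating first in $u'$ and then in $u$, we conclude:

- The points with $\Pi(\lambda)<e^{-\Lambda}$ or $\Pi(\lambda')<e^{-\Lambda}$ contribute at most $e^{CL^2-\Lambda}$.
- A condition $g\in\mathcal A$, or $g'\in\mathcal A(u)$, contributes at most $e^{CL^2}$ times the largest Gaussian measure of the $1/n$-neighbourhood of the set concerned.

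These constants do not depend on $C_*$.

*Step 3: Gaussian estimates.* In this step, the vector being tested is standard Gaussian. Its maximum norm exceeds $\sqrt\Lambda-1$ with probability at most $2ne^{-\Lambda/4}$.

For $(R_2)$, condition on the $(j+1)$st smallest entry, which we may assume is at least $-\sqrt\Lambda$. (For $j=n$, no conditioning is needed.) The $j$ smaller entries, in their original order, are independent with density at most $2\sqrt\Lambda$. Pair them. Each pair differs by at least $1/(8\sqrt\Lambda)$ with probability at least $\frac12$. Except with probability $e^{-j/C}$, at least $j/8$ pairs do so, and the variance is then at least $1/(1024\Lambda)$. The largest entries are treated in the same way.

For $(R_3)$, fix $u$, and hence $g$ and $\tau$. Put $T=\mathbf 1^T\tau$, and note that $0\le\tau\le1$. Except with probability $Ce^{-T/C}$, we have $\|g'\|_\tau^2\ge3T/4$, and the projection of $\sqrt\tau g'$ onto $\sqrt\tau\operatorname{span}(\mathbf 1,g)$ has norm at most $\sqrt T/10$. Expanding the square then gives $(R_3)$ with $\frac12$ in place of $\frac14$.

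All these estimates leave room for a perturbation of norm $1/n$. Taking $C_*$ and then $L$ large proves the lemma. ∎

The next lemma is deterministic, and it is where the choice of weights matters.

**Lemma 3.4:** *Let $(u,u')$ be regular, with $\|u'\|_w\le2L$ and*

$$\xi^T\zeta\ge-\frac{\|\xi\|\|\zeta\|}n,\qquad |\xi^Tz'-\zeta^Tx'|\le\frac{\|\xi\|\|\zeta\|}n.\tag{3.5}$$

*Then $\|u'\|_\infty\le CL^{12}$.*

**Proof:** Interchanging $x$ and $z$ reverses the signs of $u,u',g,g'$, replaces $k$ by $n-k$, and inverts $\lambda,\lambda'$. It preserves $(R_1)$–$(R_3)$ and (3.5). We may therefore assume $\omega:=\lambda'/\lambda\le1$. Put

$$\rho=x+\lambda z,\qquad \sigma=x+\lambda'z,\qquad \bar\rho=\max_i\rho_i,\qquad \psi=x'-\lambda'z'.$$

Since $\psi_i=(P_i+\lambda'R_i)u_i'+(x_i-\lambda'z_i)(1+(Eu')_i)$, Lemma 2.1(ii) gives

$$|u_i'|\le L|\psi_i|/\sigma_i+CL^{5/2}.\tag{3.6}$$

Call $i$ *heavy* if $w_i\ge L^{-6}$, and *light* otherwise. A heavy index has $|u_i'|\le2L^4$, so only light indices need attention. They satisfy $\nu_i\ge L^4$, by Lemma 2.1(iv).

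*Step 1: sums of derivatives.* The vector $f=|x'|/x+|z'|/z$ has $\|f\|_w\le CL$. For slowly varying $F$, (2.4) and the Cauchy–Schwarz inequality give $F^Tf\le CL^{3/2}\mathbf 1^TF$.

The number $\Pi(\lambda)$ is the probability that independent Bernoulli variables with means $q_i=\lambda R_i/(P_i+\lambda R_i)$ sum to $k$. By $(R_1)$ and Chernoff's bound,

$$\sum_iq_i\le2(k+\Lambda),\qquad \sum_i(1-q_i)\le2(n-k+\Lambda).$$

The vectors $\lambda z/\rho\le2Lq$ and $x/\rho\le2L(\mathbf 1-q)$ are slowly varying. Consequently,

$$\|\lambda z'\|_1\le CL^{9/2}\bar\rho\,\kappa n,\qquad \|x'\|_1\le CL^{9/2}\bar\rho\,(1-\kappa)n.\tag{3.7}$$

*Step 2: the component of $\psi$ in $S$.* The vectors $d=sg$ and $v=\kappa\xi+(1-\kappa)\lambda\zeta$ are orthogonal and span $S$. They satisfy

$$\Sigma:=\|v\|^2+\kappa(1-\kappa)\|d\|^2=\kappa\|\xi\|^2+(1-\kappa)\lambda^2\|\zeta\|^2\ge\frac{2\lambda\|\xi\|\|\zeta\|}n$$

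and $2\|v\|^2=\Sigma+\lambda\xi^T\zeta$. By (3.5),

$$\|v\|^2\ge\Sigma/4\ge\kappa(1-\kappa)s^2n/4.$$

By Lemma 2.1(iii), $x$ and $z$ are oppositely ordered, so

$$|x_i-x_j|+\lambda|z_i-z_j|=|d_i-d_j|\le CLs.\tag{3.8}$$

Hence $\|v\|_\infty\le\|v\|/\sqrt n+CLs$. Also $s\le CL\bar\rho$, by $(R_2)$ with $j=n$ and the bound $|d_i-d_j|\le2\bar\rho$.

Put $d'=x'-\lambda z'$ and $v'=\kappa x'+(1-\kappa)\lambda z'$. Then

$$\psi=(1-\omega)v'+(1-\kappa+\omega\kappa)d',\qquad v^Td'-d^Tv'=\lambda(\zeta^Tx'-\xi^Tz').$$

By (3.5), the last expression has absolute value at most $2\|v\|^2$. Using (3.7), we obtain

$$\frac{|v^T\psi|}{\|v\|^2}\le\frac{(\|v\|_\infty+\|d\|_\infty)\|v'\|_1}{\|v\|^2}+2\le CL^{11/2}\frac{\bar\rho}s,\qquad \frac{|d^T\psi|}{\|d\|^2}\le CL^{11/2}\frac{\bar\rho}s.$$

The component of $\psi$ in $S^\perp$ is $s'g'$, and $v=x-\mathbf 1-(1-\kappa)d$. So $\psi$ is a multiple of $\mathbf 1$ plus $c_1g+c_2x+s'g'$, where $|c_1|+s|c_2|\le CL^{11/2}\bar\rho$.

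We claim that $x_i-\min_jx_j\le CL^2(s/\bar\rho)x_i$. This is trivial if the right side of (3.8) is at least $\bar\rho/4$. Otherwise, one of $x$ and $\lambda z$ has all entries at least $\bar\rho/4$, and their logarithms differ by at most $CLs/\bar\rho$. Lemma 2.1(iii) then gives the claim.

Thus, for some scalar $c_0$,

$$\psi_i=c_0+c_1g_i+s'g_i'+\mathcal O(L^{15/2})x_i.\tag{3.9}$$

Let $j_0$ minimize $\rho_j$. Then $|d_i-d_{j_0}|\le\min\{CLs,2\rho_i\}$, and $\bar\rho\le\rho_i+CLs$ by (3.8). Therefore

$$\bar\rho\,|g_i-g_{j_0}|\le CL\rho_i.\tag{3.10}$$

*Step 3: from a weighted bound to a coordinate bound.* Let $\pi$ be either $\rho$ or $\sigma$, and let $\Gamma\ge L$. Suppose that, for some scalar $a$,

$$\psi_j=a+s'g_j'+\mathcal O(\Gamma)\pi_j\quad\text{for all }j.\tag{3.11}$$

Since $|\psi|/\pi\le f$, we have $\|(a\mathbf 1+s'g')/\pi\|_w\le C\Gamma$. By (2.2), the vector $w/\pi^2$ is slowly varying. For light $i$, condition $(R_3)$ and Lemma 2.1(iv) now give

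$$C\Gamma^2\ge\frac{w_i}{\pi_i^2}\sum_je^{-2|u_j-u_i|}(a+s'g_j')^2\ge\frac{w_i\nu_i}{4\pi_i^2}(a^2+s'^2)\ge\frac{a^2+s'^2}{CL\pi_i^2}.$$

As $|g_i'|\le CL$, we conclude that $|\psi_i|\le C\Gamma L^{3/2}\pi_i$.

By (3.9) and (3.10), condition (3.11) holds with $\pi=\rho$ and $\Gamma=L^{15/2}$. Hence (3.6) gives $|u_i'|\le CL^{10}\rho_i/\sigma_i$. This settles all indices if $\omega\ge\frac14$. For any $\omega$, it settles those with $\lambda z_i\le x_i$.

*Step 4: the case $\omega<\frac14$.* Let $q_i'=\lambda'R_i/(P_i+\lambda'R_i)$. From $\Pi(\sqrt{\lambda\lambda'})\le1$ we get

$$e^{-2\Lambda}\le\Pi(\lambda)\Pi(\lambda')\le\prod_i\frac{(P_i+\sqrt{\lambda\lambda'}R_i)^2}{(P_i+\lambda R_i)(P_i+\lambda'R_i)}=\prod_i\big(1-(1-\sqrt\omega)^2q_i(1-q_i')\big).$$

So $\sum_iq_i(1-q_i')\le8\Lambda$. The slowly varying vector $F=(\lambda z/\rho)(x/\sigma)$ therefore has $\mathbf 1^TF\le CL^4$.

Let $N=\{i:\lambda'z_i\ge x_i\}$. If $i\notin N$ and $\lambda z_i>x_i$, then $F_i\ge\frac14$, and $i$ is heavy by (2.4). Only the indices in $N$ remain.

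Outside $N$ we have $\lambda z_i/\rho_i\le2F_i$, so $\mathbf 1^T(\lambda z/\rho)\le|N|+CL^4$. On $N$ we have $\lambda z_i/\rho_i\ge\frac12$. By (2.4),

$$w_i\ge\frac1{CL(|N|+L^4)}\qquad(i\in N).$$

If $|N|<L^4$, all these indices are heavy. Otherwise $\sum_Nf_i^2\le CL^3|N|$. On $N$ we also have $x_i\le\lambda'z_i\le\omega\bar\rho$, so (3.9) gives

$$\sum_{i\in N}(c_0+c_1g_i+s'g_i')^2\le C|N|\,(L^{15/2}\omega\bar\rho)^2.$$

The set $N$ indexes the $|N|$ smallest entries of $u$, and hence of $g$. Conditions $(R_3)$ and $(R_2)$ imply $|c_1|\le CL^{17/2}\omega\bar\rho$.

Since $\omega\rho\le\sigma$, relations (3.9) and (3.10) now give (3.11) with $\pi=\sigma$ and $\Gamma=L^{19/2}$. Thus $|\psi_i|\le CL^{11}\sigma_i$ for light $i$, and (3.6) completes the proof. ∎

**Corollary 3.1:** *For the random rotation of any problem satisfying $(H_1)$ and $(H_2)$, we have $V\le CL^{12}$ with probability at least $1-e^{-L^2}$.*

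**Proof:** On $\Omega$, the left sides of (3.1) have first and second derivatives bounded by $e^{CL}$. The same bound holds for the inverse Jacobian, uniformly in $0\preceq H\preceq I$. In particular, $\|\ddot u\|\le e^{CL}$. It therefore suffices to bound $\|\dot u\|_\infty$ on a fixed grid of $e^{CL}$ values of $\mu$ in $[\varepsilon,n-e^{-CL}]$.

Fix a grid value. Replace the matrix $H$ of the rotated problem by $\tilde H=\delta I+(1-2\delta)H$, and consider (3.1) for $\tilde H$. Here $\delta=e^{-C_1L}$ and $\eta=e^{-C_2L}$, with $C_1$ large and $C_2$ large relative to $C_1$. Except with probability $e^{-2L^2}$, we have $\|\theta\|,\|\theta'\|\le e^L$.

The true pair $(u(\mu),\dot u(\mu))$ then has residual at most $e^{CL}\delta$ in this system. By the contraction principle and the bounds above, there is a solution $(u,u')\in\Omega$ within distance $e^{CL}\delta$ of it. For large $C_1$, this distance is at most one, and Lemma 2.3 gives

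$$\|u'\|_w\le2L,\qquad \|\xi+\zeta\|\ge\frac{n-\mu}{2\sqrt n}.$$

At this solution,

$$\xi=\tilde H(\xi+\zeta)+\eta\theta,\qquad \zeta=(I-\tilde H)(\xi+\zeta)-\eta\theta,$$

and likewise for $x',z'$. Since $\delta I\preceq\tilde H\preceq(1-\delta)I$, we get $\|\xi\|,\|\zeta\|\ge\delta e^{-CL}$. Since $\tilde H(I-\tilde H)$ is symmetric and positive semidefinite,

$$\xi^T\zeta\ge-\eta e^{CL},\qquad |\xi^Tz'-\zeta^Tx'|\le\eta e^{CL}.$$

So (3.5) holds for large $C_2$.

Lemmas 3.3 and 3.4 give $\|\dot u(\mu)\|_\infty\le CL^{12}$, except with probability $2e^{-2L^2}$. A union bound over the grid finishes the proof. ∎

**Theorem 3.1:** *Let $0<\varepsilon\le1$ and $L=12+\lceil3\log\frac n\varepsilon\rceil$. There is an absolute constant $C$ such that the following hold for every problem satisfying $(H_1)$ and $(H_2)$.*

(i) *The algorithm returns a strictly feasible triple with duality gap at most $\varepsilon$, after at most $C\sqrt n\,L^{11/2}$ iterations.*

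(ii) *On the random rotation of the problem, with probability at least $1-e^{-L^2}$, the number of iterations is at most*

$$CL^{16}=\mathcal O\Big(\log^{16}\frac n\varepsilon\Big).$$

*The expected number of iterations satisfies the same bound.*

**Proof:** Item (i) follows from Lemmas 2.3 and 2.4. The first assertion of (ii) follows from Lemma 2.4 and Corollary 3.1. By (i), the exceptional rotations add at most $C\sqrt n\,L^{11/2}e^{-L^2}\le C$ to the expectation. ∎

From a central starting point, the short-step method of [9] needs $\mathcal O(\sqrt n\log\frac n\varepsilon)$ iterations on every CQP problem. Alternate its iterations with ours, and stop when either method stops. The combined method keeps that worst-case bound. On a random rotation, its expected number of iterations is

$$\mathcal O\Big(\min\Big\{\sqrt n\log\frac n\varepsilon,\ \log^{16}\frac n\varepsilon\Big\}\Big).$$

This is of smaller order than both bounds of [15] whenever $\log\frac n\varepsilon=o(n^{1/30})$.

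## 4. Examples

Theorem 3.1(ii) is uniform in $(A,Q)$. By conditioning, it applies to every distribution of $(A,Q)$ that is invariant under rotation and satisfies $(H_1)$ almost surely, with $b,c$ given by $(H_2)$.

**Example 4.1:** Let $A$ have independent standard Gaussian entries, and take $Q=0$, $b=A\mathbf 1$ and $c=\mathbf 1$. This is Todd's model [14] with the vector of ones as its primal and dual point. The bound holds for every $1\le m<n$, including $m=1$ and $m=n-1$.

**Example 4.2:** With the same $A$, take $Q=F^TWF$. Here $F$ is an independent standard Gaussian matrix with any number of rows, and $W\succeq0$ is arbitrary. These problems have dense Hessians of any rank and any condition number.

**Example 4.3:** Fix any pair $(A,Q)$ satisfying $(H_1)$ and rotate it. The dimension of $\ker A$ and the whole spectrum of $Q$ on $\ker A$ are preserved. They may therefore be chosen adversarially, as functions of $n$ and $\varepsilon$.

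### 4.1 *Comments*

- The polylogarithmic bound needs the random rotation and the central starting point. We claim it neither for every instance nor for the algorithm of [15].
- The exponent $16$ and the constants have not been optimized. The result is asymptotic, and we report no numerical experiments.
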